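\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathcal H}

\title{A Short Proof of the Minimax Rates for\\ Spatial Quantile Function-on-Scalar Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the minimax rates of Zhang, Wang, Kong and Zhu for quantile function-on-scalar regression in a reproducing kernel Hilbert space. For $n$ subjects measured at $m$ locations each, the rate is $n^{-1}+m^{-2r}$ under a fixed design and $n^{-1}+(nm)^{-2r/(2r+1)}$ under a random design. The upper bound comes from one elementary inequality, applied first at a single location and then to the sampling of the locations. The lower bound comes from the height of a normal density. We use no linearization, entropy bound, concentration inequality or packing argument, and we allow arbitrary dependence within a subject. The upper bound as originally printed needs corrections to its hypotheses, and we give a counterexample for each point corrected. Uniformity over quantile levels is also proved.
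\end{abstract}

\section{Introduction}

Estimation from discretely sampled functional data exhibits a phase transition. The error depends on the number $m$ of measurements per subject when sampling is sparse, and only on the number $n$ of subjects when it is dense. \citet{cai2011} found the optimal rates for the mean function. \citet{zhang2022}, henceforth ZWKZ, stated the same rates for the coefficient functions of a quantile regression in a reproducing kernel Hilbert space (RKHS). The aim of this paper is to prove their lower and upper bounds by elementary means.

Several related problems have been studied. \citet{kva2023} treated penalized M-estimators of a location function, including quantiles, on an interval. \citet{knc2026} extended this to multidimensional domains, using Sobolev space and empirical process techniques together with a uniform expansion of the expected score. Neither paper has subject-level covariates. \citet{liu2025} considered expectile regression with covariates, with a lower bound based on the Varshamov--Gilbert packing. For repeated measurements, \citet{yan2025} analyzed least squares through fixed points of local Rademacher complexities. \citet{li2026} separated between-subject from within-subject variation for losses that are linear in the response, and handled the latter with a net and Bernstein's inequality. For independent observations, Lipschitz convex losses were studied by localization in \citet{chinot2020}, and general losses in an RKHS by linearization in \citet{kal2026}. The version of ZWKZ available to us does not include their proofs, so our comparison of methods is with this literature.

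Our argument is simpler in three respects. First, we compare the empirical check loss with its expectation \emph{one location at a time}. This is a finite-dimensional problem with $n$ independent terms, and it leaves a slack of mean $O(1/n)$. Averaging these slacks over locations uses only linearity of expectation, so dependence within a subject never has to be examined. Second, we subtract a quadratic form before taking each supremum, after which the supremum is found by completing a square. No fixed point, peeling, or bound on the eigenfunctions is needed, and the error density need not be bounded above or smooth. Third, all the terms of the lower bound follow from a single calculation with a normal prior.

The tools themselves are known. Quadratic offsets are due to \citet{liang2015}; see \citet{kanade2022} for offsets involving a population norm. The contraction step is that of \citet{lt1991} in the form given by \citet{meir2003}, and the trace that results is the effective dimension of \citet{tzhang2005}. The curvature of the check loss is obtained as in \citet{knight1998} and \citet{sc2011}, and the rescaling by convexity as in \citet{vdg2002} and \citet{chinot2020}. Conditioning on the subjects appears in the repeated-measurement papers above. The lower bound is a variant of Assouad's coordinatewise method \citep{tsybakov2009}. What we add is the location-by-location use of the offset inequality, and a clipping argument that makes it uniform in the quantile level.

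Read literally, the upper bound of ZWKZ is false, so we prove a corrected statement. It has the same loss function, designs and rates, with no logarithmic factor and no relation imposed between $n$ and $m$. Remark~\ref{rem:diff} lists every change.

Section~\ref{sec:model} sets out the model, and Section~\ref{sec:rate} states the results. Section~\ref{sec:ex} gives the counterexamples, and Section~\ref{sec:disc} concludes. The theorems are proved in the Appendix.

\section{Spatial Quantile Regression Model}\label{sec:model}

Let $\pi$ be a probability measure on a domain $\mathcal S$. Let $\HH$ be a separable RKHS on $\mathcal S$ with measurable kernel $K$, compactly embedded in $L_2(\pi)$. Write $\mu_1\ge\mu_2\ge\cdots>0$ for the eigenvalues of $K$ and $\phi_k\in\HH$ for the $L_2(\pi)$-orthonormal eigenfunctions. The functions $\mu_k^{1/2}\phi_k$ are orthonormal in $\HH$, and their orthogonal complement consists of functions that vanish $\pi$-almost everywhere. For $g=(g_1,\ldots,g_p)^T\in\HH^p$, put
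\[
\|g\|_2^2=\int|g(s)|^2\,d\pi(s),\qquad \|g\|_K^2=\sum_{k=1}^p\|g_k\|_K^2,\qquad B_R=\{g:\|g\|_K\le R\},
\]
where $|\cdot|$ is the Euclidean norm and $R>0$ is fixed.

The $n$ subjects are independent and identically distributed. Subject $i$ has covariates $x_i\in\mathbb R^p$ and jointly measurable random fields $Y_{i1}(\cdot),\ldots,Y_{im}(\cdot)$, whose conditional $\tau$-quantiles are
\begin{equation}\label{eq:model}
Q_{Y_{ij}(s)}(\tau\mid x_i)=x_i^T\beta_\tau(s),\qquad \beta_\tau\in\HH^p.
\end{equation}
We observe $(x_i,s_{ij},Y_{ij}(s_{ij}))$. The fields of one subject may be dependent in any way. Taking $Y_{ij}=Y_i$ gives one image per subject. Taking $Y_{ij}=Y_i+\varepsilon_{ij}$ adds measurement error, as in the simulations of ZWKZ.

Under the \emph{fixed design}, $s_{ij}=s_j$ is nonrandom, and we write $\|g\|_m^2=m^{-1}\sum_j|g(s_j)|^2$. Under the \emph{random design}, the $s_{ij}$ are drawn independently from $\pi$, independently of the subjects. The target rate is
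\[
\delta^2=\begin{cases}n^{-1}+m^{-2r}&\text{for the fixed design},\\ n^{-1}+(nm)^{-2r/(2r+1)}&\text{for the random design}.\end{cases}
\]
With $\rho_\tau(u)=u\{\tau-I(u<0)\}$ and $\lambda>0$, the estimator $\widehat\beta_\tau$ minimizes the strictly convex criterion
\begin{equation}\label{eq:crit}
\sum_{i=1}^n\sum_{j=1}^m\rho_\tau\big(Y_{ij}(s_{ij})-x_i^Tb(s_{ij})\big)+\lambda\|b\|_K^2
\end{equation}
over $b\in B_R$ or over $b\in\HH^p$. We treat both versions.

\section{Optimal Rate of Convergence}\label{sec:rate}

\subsection{Minimax lower bound}

A single error law suffices. Let $\xi_i$ and $\varepsilon_{ij}$ be independent standard normal variables, independent of the covariates and locations, and let
\begin{equation}\label{eq:gauss}
Y_{ij}(s)=x_i^T\beta_\tau(s)+\xi_i\phi_1(s)+\varepsilon_{ij}-\Phi^{-1}(\tau)\{1+\phi_1(s)^2\}^{1/2},
\end{equation}
where $\Phi$ is the standard normal distribution function. Then \eqref{eq:model} holds.

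\begin{thm}\label{thm:lower}
Fix $\tau\in(0,1)$, and let $\mu_k\asymp k^{-2r}$ with $0<r<\infty$. Suppose that \eqref{eq:gauss} holds and $\E|x_1|^2<\infty$. Then, for every sequence of fixed designs and for the random design,
\[
\lim_{a\to0}\ \liminf_{n,m\to\infty}\ \inf_{\widetilde\beta}\ \sup_{\beta_\tau\in B_R}\PP\big(\|\widetilde\beta-\beta_\tau\|_2^2\ge a\delta^2\big)=1,
\]
where $\widetilde\beta$ ranges over all estimators.
\end{thm}

\begin{remark}
The same bound follows for any larger class of coefficients or error laws, in particular with $\HH^p$ in place of $B_R$. The constants in the proof do not depend on $\tau$.
\end{remark}

\subsection{Minimax upper bound}

Let $F_{j,s,x}$ be the distribution function of the residual $e_{ij}(s)=Y_{ij}(s)-x_i^T\beta_\tau(s)$ given $x_i=x$. We use the following assumptions, in which all constants are positive.
\begin{enumerate}
\item[A1.] For all $j,s,x$ and $|u|\le c_0$, we have $|F_{j,s,x}(u)-\tau|\ge c_1|u|$.
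\item[A2.] $|x_i|\le M$, and the eigenvalues of $\E(x_ix_i^T)$ are at least $c_2$.
\item[A3.] $K(s,s)\le\kappa^2$ for all $s$.
\item[A4.] (Fixed design only.) $\|f\|_2^2\le c_3(\|f\|_m^2+m^{-2r}\|f\|_K^2)$ for all $f\in\HH$.
\end{enumerate}
The estimator is either of the following.
\begin{enumerate}
\item[E1.] The minimizer of \eqref{eq:crit} over $B_R$, with any $0<\lambda\le c_4nm\delta^2$.
\item[E2.] The minimizer of \eqref{eq:crit} over $\HH^p$, with $c_4^{-1}nm\delta^2\le\lambda\le c_4nm\delta^2$.
\end{enumerate}

\begin{thm}\label{thm:upper}
Fix $\tau\in(0,1)$, let $\mu_k\asymp k^{-2r}$, and assume A1--A3. For both E1 and E2, and for all $n,m\ge1$ and $A>0$,
\[
\sup_{\beta_\tau\in B_R}\PP\big(\|\widehat\beta_\tau-\beta_\tau\|_2^2\ge A\delta^2\big)\le CA^{-1/3}
\]
\begin{enumerate}
\item[(a).] under any fixed design satisfying A4;
\item[(b).] under the random design.
\end{enumerate}
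For E1 we also have $\E\|\widehat\beta_\tau-\beta_\tau\|_2^2\le C\delta^2$. For a fixed design without A4, both bounds hold with $\|\cdot\|_m$ in place of $\|\cdot\|_2$. The constant $C$ depends only on $R$, $r$ and the constants in the hypotheses.
\end{thm}

Under A3 the law \eqref{eq:gauss} satisfies A1, because $\phi_1$ is bounded. The two theorems therefore identify $\delta^2$ as the minimax rate.

\begin{remark}\label{rem:diff}
Theorem~\ref{thm:upper} differs from the statement in Section~4 of ZWKZ in the following ways. Section~\ref{sec:ex} shows, in the same order, that none of the printed versions can be kept.
\begin{enumerate}
\item[(i)] The supremum is over a ball, not the whole RKHS.
\item[(ii)] In A1, which we center at the quantile, $|u|$ replaces the printed $|u|^2$.
\item[(iii)] A4 replaces the requirement that the empirical law of the grid converge to $\pi$.
\item[(iv)] Boundedness of $K$ is made explicit. It holds for a continuous kernel on a compact domain, and it forces $r>1/2$ because $\sum_k\mu_k\le\kappa^2$.
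\item[(v)] In the range of $\lambda$ for the random design, $(nm)^{-2r/(2r+1)}$ replaces the printed $m^{-2r/(2r+1)}$, which appears to be a misprint.
\item[(vi)] ZWKZ use one set for both the minimization and the supremum. If it is read as a ball in both places, every $\lambda=O(nm\delta^2)$ is allowed; this is E1. If the minimization is unconstrained, we take $\lambda\asymp nm\delta^2$; this is E2.
\end{enumerate}
\end{remark}

\begin{remark}
A4 is the usual sampling inequality, and it involves no randomness. For example, let $\HH$ be the Sobolev space of integer order $r$ on $[0,1]$, and let $\pi$ have a bounded density. Suppose that every closed subinterval of length $b/m$ contains a grid point. For large $m$, cut $[0,1]$ into equal intervals $I$ of length $h\in[2rb/m,4rb/m]$. Each contains $r$ grid points at mutual distances at least $h/(2r)$. Let $P$ be the polynomial of degree less than $r$ that interpolates $f$ there. Then $\sup_I|P|\le C\max_{s_j\in I}|f(s_j)|$, and Rolle's theorem gives $\sup_I|f-P|\le h^{r-1/2}\|f^{(r)}\|_{L_2(I)}$. Squaring, integrating and summing over $I$ gives A4. For bounded $m$, A4 follows from A3.
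\end{remark}

The same proof, with one further lemma, gives the uniform version of the upper bound.

\begin{coro}\label{cor:unif}
Under the conditions of Theorem~\ref{thm:upper}, suppose that \eqref{eq:model}, A1 and $\beta_\tau\in B_R$ hold for all $\tau$ in a set $\mathcal T\subset(0,1)$, with common constants. Then, for both estimators and both designs,
\[
\sup_{\tau\in\mathcal T}\|\widehat\beta_\tau-\beta_\tau\|_2^2=O_p(\delta^2).
\]
\end{coro}

\section{Counterexamples to the Printed Hypotheses}\label{sec:ex}

Nothing in this section is used in the proofs. Take $p=1$, $x_i=1$ and $\tau=1/2$. Except in (iv), let $\pi$ be uniform on $[0,1]$ and $K(s,t)=1+\min(s,t)$. Then $r=1$ and $\|f\|_K^2=f(0)^2+\int(f')^2$.

\medskip\noindent(i) \emph{The radius.} Choose an interval that the design misses with probability at least $1/2$. When it is missed, an arbitrarily tall tent function supported on it gives the same data as $\beta=0$. Hence no estimator has a uniform rate over $\HH$.

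\medskip\noindent(ii) \emph{The exponent in A1.} Put $h=n^{-1/4}$ and $t=2h^2/(1-h^2)$. Let each curve be constant in $s$, its value having one of the densities
\[
p_\pm(y)=\frac{\max(|y|,h)}{1+h^2}\{1\pm t\,\mathrm{sgn}(y)I(|y|>h)\},\qquad |y|\le1.
\]
The medians are $\pm h$. For large $n$ we have $p_\pm(y)\ge\max(|y|,h)/2$, so the printed condition with $|u|^2$ holds both at zero and at the median. The Kullback--Leibler divergence between $p_+$ and $p_-$ is $O(t^2)=O(1/n)$, so no test based on $n$ subjects distinguishes them consistently. Every estimator therefore has squared error at least $n^{-1/2}$ with probability bounded away from zero under one of the two laws. Yet $\delta^2\asymp n^{-1}$ when $m=n$.

\medskip\noindent(iii) \emph{The grid.} Place $m$ equally spaced points in $[h,1]$, where $h=1/\log m$. Their empirical law converges to $\pi$. The symmetric tent on $[0,h]$ with $\|f\|_K=R$ vanishes on the grid, although $\|f\|_2^2=R^2h^2/12$. So no estimator attains the rate. In general, letting $n\to\infty$ shows that the inequality in A4 is necessary for functions that vanish on the grid.

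\medskip\noindent(iv) \emph{The kernel.} For any $r>0$, let $\mathcal S=\{1,2,\ldots\}$, $\pi(\{k\})=2^{-k}$ and $K(k,l)=2^kk^{-2r}I(k=l)$. Then $\mu_k=k^{-2r}$. The random design misses the site $k=\lceil\log_2(2nm)\rceil$ with probability at least $1/2$. A function supported there with $\|f\|_K=R$ has $\|f\|_2^2=R^2k^{-2r}$, so no estimator has a rate that is polynomial in $nm$.

\medskip\noindent(v) \emph{Large $\lambda$.} The printed range for the random design allows $\lambda/(nm)=m^{-2/3}$. Take $\beta\equiv R$ and independent standard normal errors. For fixed $m$ and $n\to\infty$, the estimator converges to the minimizer of the expected criterion, by the uniform law of large numbers on balls of $\HH$, which are compact in the supremum norm. This minimizer is not $\beta$, since passing to $(1-t)\beta$ lowers the penalty by order $t$ and raises the expected loss by only $O(t^2)$. The rate thus fails when $m$ grows slowly enough.

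\medskip\noindent(vi) \emph{Small $\lambda$ without a constraint.} Take $\beta=0$ and independent errors. As $\lambda\downarrow0$, the unconstrained estimator tends to a piecewise linear interpolant. On a gap of length $h$ with end values $y$ and $y'$, its squared norm is $h(y^2+yy'+y'^2)/3\ge hy^2/4$. Under the random design it interpolates the errors themselves, so it is inconsistent for normal errors. For $s_j=j/m$ and odd $n$, it interpolates the sample medians. Take symmetric errors satisfying A1 with $\PP(|e|>t)\asymp1/\log t$ as $t\to\infty$. The medians then have infinite second moment, and for each $n$ the norm of the interpolant diverges as $m\to\infty$.

\section{Discussions}\label{sec:disc}

We have derived the minimax rates for spatial quantile regression from one offset inequality and one normal prior calculation. The two terms of the random-design rate correspond to the two uses of the inequality: $n^{-1}$ comes from sampling subjects, and the nonparametric term comes from sampling locations. For a fixed $\tau$, the upper bound uses only that the loss is convex and Lipschitz and that its expectation grows quadratically near the truth.

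Some questions are left open. First, $\lambda$ is deterministic here, and selection by cross-validation is not covered. Second, we do not claim that A4 is the weakest possible condition on a fixed grid. Third, the tail exponent $1/3$ for E2 has not been optimized.

\appendix
\section{Appendix: Proofs}

Below, $c$ and $C$ denote positive constants that may change from line to line. We drop the subscript $\tau$ from $\beta$ when the level is fixed.

\subsection{Proof of Theorem \ref{thm:lower}}

Fix $\eta\in(0,1)$ and an estimator $\widetilde\beta$, and put $C_0=(1+\E|x_1|^2)^{1/2}$. Given $L_2(\pi)$-orthonormal $f_1,\ldots,f_d\in\HH$, draw $\beta=(\sum_k\theta_kf_k,0,\ldots,0)^T$ with $\theta\sim N(0,\sigma^2I_d)$. Suppose that two conditions hold.
\begin{enumerate}
\item[L1.] $\sigma^2\sum_k\|f_k\|_K^2\le\eta R^2$.
\item[L2.] The data are a function of $(W,D\theta+\zeta)$, where $W,\theta,\zeta$ are independent and $\zeta$ is a standard normal vector. The matrix $D$ is a function of $W$, and its columns satisfy $\sigma^2\E|D_k|^2\le\E|x_1|^2$.
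\end{enumerate}
Let $\widetilde\theta_k=\int\widetilde\beta_1f_k\,d\pi$. Conditionally on $W$, $D\theta+\zeta$ and the other coordinates of $\theta$, the variable $\theta_k$ is normal with variance $(\sigma^{-2}+|D_k|^2)^{-1}$, while $\widetilde\theta_k$ is fixed. Bounding the normal density by its maximum gives
\[
\PP(|\widetilde\theta_k-\theta_k|<\eta\sigma)\le\eta\,\E(1+\sigma^2|D_k|^2)^{1/2}\le C_0\eta.
\]
If $\|\widetilde\beta-\beta\|_2^2<d\eta^2\sigma^2/2$, then by Bessel's inequality more than half of these $d$ events occur. By Markov's inequality this has probability at most $2C_0\eta$. Likewise, L1 gives $\PP(\beta\notin B_R)\le\eta$. Hence
\begin{equation}\label{eq:lb}
\sup_{\beta\in B_R}\PP\big(\|\widetilde\beta-\beta\|_2^2\ge d\eta^2\sigma^2/2\big)\ge1-(1+2C_0)\eta.
\end{equation}
We now make three choices. In each, $W$ consists of the covariates, the locations, and the noise variables not placed in $\zeta$.
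\begin{enumerate}
\item \emph{Either design.} Take $d=1$, $f_1=\phi_1$ and $\sigma^2=1/n$. By \eqref{eq:gauss}, $\theta$ enters the data only through $x_{i1}\theta+\xi_i$. So L2 holds with $D=(x_{i1})$ and $\zeta=(\xi_i)$, and L1 holds for large $n$.
\item \emph{Fixed design.} Take $d=1$, and let $f_1$ be a unit vector in the span of $\phi_1,\ldots,\phi_{m+1}$ that vanishes at the $m$ grid points. Then L2 holds with $D=0$. Since $\|f_1\|_K^2\le1/\mu_{m+1}$, L1 holds with $\sigma^2=\eta R^2\mu_{m+1}$.
\item \emph{Random design.} Take $f_k=\phi_k$ and $\sigma^2=1/(nm)$. Then L2 holds with $D_k=(x_{i1}\phi_k(s_{ij}))$ and $\zeta=(\varepsilon_{ij})$. Since $\sum_{k\le d}\mu_k^{-1}\le Cd^{2r+1}$, L1 holds with $d=\lfloor c(\eta nm)^{1/(2r+1)}\rfloor$.
\end{enumerate}
For large $n$ and $m$, the product $d\sigma^2$ is at least a positive multiple, depending on $\eta$, of $n^{-1}$, $m^{-2r}$ and $(nm)^{-2r/(2r+1)}$ respectively. Apply \eqref{eq:lb} to the larger of the two terms of $\delta^2$, and let $\eta\to0$. \qed

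\subsection{An offset inequality}

\begin{lemma}\label{lem:offset}
Let $(f_l,z_l)$, $l=1,\ldots,N$, be independent. Here $z_l$ is a square-integrable random element of a separable Hilbert space, and $f_l$ is a random function on that space with
\[
f_l(0)=0,\qquad |f_l(h)-f_l(h')|\le|\langle z_l,h-h'\rangle|.
\]
Then, for every $a>0$,
\[
\E\sup_h\Big\{\frac1N\sum_l\big(\E f_l(h)-f_l(h)\big)-a\|h\|^2\Big\}\le\frac1{aN^2}\sum_l\E\|z_l\|^2.
\]
\end{lemma}

\begin{proof}
Let $f_l'$ be independent copies of the $f_l$, and let $\omega_l$ be independent random signs. By Jensen's inequality and the symmetry of $f_l'-f_l$, the left side is at most
\begin{equation}\label{eq:sym}
\E\sup_h\Big\{\frac1N\sum_l\omega_l\big(f_l'(h)-f_l(h)\big)-a\|h\|^2\Big\}\le\E\sup_h\Big\{\frac2N\sum_l\omega_lf_l(h)-a\|h\|^2\Big\}.
\end{equation}
For real functions $G,u,w$ on any set, if $|u(h)-u(h')|\le|w(h)-w(h')|$ for all $h,h'$, then
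\begin{align}
\sup(G+u)+\sup(G-u)&\le\sup_{h,h'}\big\{G(h)+G(h')+|w(h)-w(h')|\big\}\nonumber\\
&=\sup(G+w)+\sup(G-w).\label{eq:contr}
\end{align}
Condition on everything except one sign $\omega_l$. By \eqref{eq:contr}, replacing $f_l(h)$ by $\langle z_l,h\rangle$ cannot decrease the right side of \eqref{eq:sym}. Doing so for each $l$ in turn leaves
\[
\E\sup_h\Big\{\frac2N\Big\langle\sum_l\omega_lz_l,h\Big\rangle-a\|h\|^2\Big\}=\frac1{aN^2}\E\Big\|\sum_l\omega_lz_l\Big\|^2=\frac1{aN^2}\sum_l\E\|z_l\|^2.\qedhere
\]
\end{proof}

The supremum in the lemma is nonnegative, as $h=0$ shows. By continuity it can be taken over a countable set, so it is measurable.

\subsection{Proof of Theorem \ref{thm:upper}}

For $v\in\mathbb R^p$ and $g\in\HH^p$, define
\[
\ell_{ij}(s,v)=\rho_\tau\big(e_{ij}(s)-x_i^Tv\big)-\rho_\tau\big(e_{ij}(s)\big),\qquad L(g)=\frac1{nm}\sum_{i,j}\ell_{ij}\big(s_{ij},g(s_{ij})\big).
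\]
Note that $\ell_{ij}(s,0)=0$ and $|\ell_{ij}(s,v)-\ell_{ij}(s,v')|\le|x_i^T(v-v')|$. Steps 1 and 2 show that, for each $T\ge1$, there is a random variable $Z\ge0$ with
\begin{equation}\label{eq:key}
L(g)\ge\frac cT\|g\|_2^2-Z\quad\text{for all }g\in B_T,\qquad\qquad \E Z\le CT\delta^2,
\end{equation}
where $c$ and $C$ do not depend on $T$. Step 3 deduces the theorem.

\medskip\noindent\emph{Step 1: one location.} Fix $j$ and $s$, and put $\Delta=(c_0+M\kappa)T$. For $|u|\le\Delta$, A1 and monotonicity show that $F_{j,s,x}(u)-\tau$ has the sign of $u$ and absolute value at least $c_1\min(|u|,c_0)\ge c_0c_1|u|/\Delta$. Since
\[
\rho_\tau(e-t)-\rho_\tau(e)=\int_0^t\{I(e\le u)-\tau\}\,du,
\]
A2 gives, for $|v|\le\kappa T$,
\[
\E\ell_{ij}(s,v)\ge\frac{c_0c_1}{2\Delta}\E(x_i^Tv)^2\ge3a|v|^2,\qquad\text{where } a=\frac{c_0c_1c_2}{6\Delta}\asymp\frac1T.
\]
Apply Lemma~\ref{lem:offset} on $\mathbb R^p$ to the $n$ independent pairs $(\ell_{ij}(s,\cdot),x_i)$, and call the supremum $Z_j(s)$. Then
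\begin{equation}\label{eq:point}
\frac1n\sum_i\ell_{ij}(s,v)\ge2a|v|^2-Z_j(s)\quad\text{for all }|v|\le\kappa T,\qquad\qquad\E Z_j(s)\le\frac{M^2}{an}.
\end{equation}
By A3, we may substitute $v=g(s)$ for any $g\in B_T$.

\medskip\noindent\emph{Step 2: averaging over locations.} For the fixed design, put $s=s_j$ in \eqref{eq:point} and average over $j$:
\[
L(g)\ge2a\|g\|_m^2-\frac1m\sum_jZ_j(s_j).
\]
This is \eqref{eq:key} for the norm $\|\cdot\|_m$. By A4, $\|g\|_m^2\ge\|g\|_2^2/c_3-T^2\delta^2$ on $B_T$, which gives \eqref{eq:key} itself.

For the random design, let $\E'$ denote expectation over the locations with all the subjects held fixed. Integrating \eqref{eq:point} gives
\[
\E'L(g)\ge2a\|g\|_2^2-U,\qquad U=\frac1m\sum_j\int Z_j(s)\,d\pi(s),\qquad\E U\le\frac{M^2}{an}.
\]
Under $\E'$, the $nm$ terms of $L$ are independent. Equip $\HH^p$ with the Hilbert norm $\|g\|_\delta^2=\|g\|_2^2+\delta^2\|g\|_K^2$, and let $z_{ij}$ represent the functional $g\mapsto x_i^Tg(s_{ij})$. In each coordinate, the functions $\{\mu_k/(\mu_k+\delta^2)\}^{1/2}\phi_k$ form an orthonormal basis for this norm, apart from functions that vanish almost everywhere. Therefore
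\[
\E'\|z_{ij}\|_\delta^2=|x_i|^2\sum_k\frac{\mu_k}{\mu_k+\delta^2}\le M^2\int_0^\infty\frac{dt}{1+c\delta^2t^{2r}}\le C\delta^{-1/r}\le Cnm\delta^2.
\]
Here we used $r>1/2$ and $\delta^2\ge(nm)^{-2r/(2r+1)}$. Lemma~\ref{lem:offset}, applied under $\E'$, provides $V\ge0$ with $\E V\le C\delta^2/a$ such that, for all $g\in B_T$,
\[
L(g)\ge\E'L(g)-a\|g\|_\delta^2-V\ge a\|g\|_2^2-(aT^2\delta^2+U+V).
\]
This is \eqref{eq:key}.

\medskip\noindent\emph{Step 3: convexity.} Put $\gamma=\lambda/(nm)$ and $\widehat g=\widehat\beta-\beta$. The convex function $J(g)=L(g)+\gamma\|\beta+g\|_K^2$ satisfies $J(\widehat g)\le J(0)\le\gamma R^2$. Let $g=t\widehat g$, where $t$ is the largest number in $[0,1]$ with $t\widehat g\in B_T$. Convexity gives $J(g)\le\gamma R^2$, so \eqref{eq:key} yields
\begin{equation}\label{eq:basic}
\frac cT\|g\|_2^2+\gamma\|\beta+g\|_K^2\le Z+\gamma R^2.
\end{equation}

For E1, take $T=2R+1$. Then $g=\widehat g$, and taking expectations in \eqref{eq:basic} gives $\E\|\widehat g\|_2^2\le C\delta^2$. The tail bound follows from Markov's inequality.

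For E2, take any $T\ge\max(1,3R)$. Since $\gamma\asymp\delta^2$, the event $\{Z<\gamma T^2/3\}$ has probability at least $1-C/T$. On this event $\|g\|_K=T$ is impossible, because \eqref{eq:basic} would give
\[
Z\ge\gamma\{(T-R)^2-R^2\}\ge\gamma T^2/3.
\]
Hence $g=\widehat g$, and \eqref{eq:basic} gives $\|\widehat g\|_2^2\le CT^3\delta^2$. For large $A$, choose $T$ to be a small multiple of $A^{1/3}$. For bounded $A$, enlarge $C$.

Step 3 applies equally to the norm $\|\cdot\|_m$, which gives the assertion without A4. \qed

\subsection{Proof of Corollary \ref{cor:unif}}

\begin{lemma}\label{lem:mono}
Let $\mathcal T\subset(0,1)$ be countable. Let $(y_l,z_l)$ be independent, with $z_l$ as in Lemma~\ref{lem:offset} and $y_l$ a random nonincreasing function on $\mathcal T$. Put
\[
f_l(\tau,h)=\rho_\tau\big(y_l(\tau)-\langle z_l,h\rangle\big)-\rho_\tau\big(y_l(\tau)\big).
\]
Then the bound of Lemma~\ref{lem:offset}, multiplied by an absolute constant, holds for the supremum over $(\tau,h)$.
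\end{lemma}

\begin{proof}
Symmetrize as in \eqref{eq:sym}, condition on the pairs $(y_l,z_l)$, and put $\sigma^2=\sum_l\|z_l\|^2$. Call a family $u_l(\tau,h)$ \emph{small} if, for some absolute constant $C$,
\[
\E\sup_{\tau,h}\Big\{\sum_l\omega_lu_l(\tau,h)-b\|h\|^2\Big\}\le\frac{C\sigma^2}{b}\qquad\text{for all }b>0.
\]
It suffices to show that $(f_l)$ is small. Sums and differences of small families are small, by splitting $b$. Positive parts of small families are small, by \eqref{eq:contr}. The families $t_l=\langle z_l,h\rangle$ and $(1-\tau)t_l$ are small, by the Cauchy--Schwarz inequality and completing the square.

Define $w_l^\pm=\min\{(\pm y_l(\tau))_+,\|z_l\|\|h\|\}$. Since $|t_l|\le\|z_l\|\|h\|$, clipping $y_l$ at $\pm\|z_l\|\|h\|$ does not change $(y_l-t_l)_+-(y_l)_+$. As $\rho_\tau(u)=(\tau-1)u+u_+$, we obtain
\[
f_l=(1-\tau)t_l+(w_l^+-w_l^--t_l)_+-w_l^+.
\]
It remains to show that $(w_l^+)$ and $(w_l^-)$ are small. For either sign,
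\[
\sum_l\omega_lw_l^\pm-b\|h\|^2=\int_0^{\|h\|}\Big\{\sum_l\omega_l\|z_l\|\,I\big(\pm y_l(\tau)>u\|z_l\|\big)-2bu\Big\}du\le\int_0^\infty(M_u-2bu)_+\,du,
\]
where $M_u$ is the supremum over $\tau$ of the inner sum. For fixed $u$, the index sets in that sum are nested as $\tau$ varies. So $M_u$ is at most the largest partial sum of $S=\sum_l\omega_l\|z_l\|$, taken in an order that does not depend on the signs. L\'evy's inequality states that the partial sums $S_k$ of $N$ independent symmetric variables satisfy $\PP(\max_kS_k>t)\le2\PP(S_N>t)$ for $t\ge0$ \citep[Chapter 3]{gut2005}. The expectation of the last integral is therefore at most
\[
2\int_0^\infty\E(S-2bu)_+\,du=\frac{\E S_+^2}{2b}=\frac{\sigma^2}{4b}.\qedhere
\]
\end{proof}

The residuals $Y_{ij}(s)-x_i^T\beta_\tau(s)$ are nonincreasing in $\tau$. They are also continuous on $\mathcal T$, since A1 gives
\[
0\le x^T\{\beta_{\tau'}(s)-\beta_\tau(s)\}\le(\tau'-\tau)/c_1\qquad\text{when }0\le\tau'-\tau\le c_0c_1.
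\]
Thus the suprema in Steps 1 and 2, now taken over $\tau$ as well, can be restricted to a countable dense subset of $\mathcal T$. Using Lemma~\ref{lem:mono} in place of Lemma~\ref{lem:offset} gives \eqref{eq:key} with a single variable $Z$ for all $\tau\in\mathcal T$. The bounds of Step 3 then hold for all $\tau$ simultaneously. \qed

\end{document}
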